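\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Pointwise error estimates of an extended finite element method for optimal control problems in non-convex polygons and polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies an extended finite element method (XFEM) for box-constrained optimal control of the Poisson equation with homogeneous Dirichlet conditions in polygons and polyhedra, possibly with cracks. The control is treated by variational discretization. The state and co-state are approximated in a flat-top partition of unity space of dimension $O(h^{-d})$, built from harmonic polynomials and explicit singular functions of degree at most two. The mesh need not fit the boundary. It is quasi-uniform for $d=2$, and isotropically graded towards the vertices for $d=3$. For $L^2$ data, a fixed control cost and exact integration, we bound the errors at almost every point by $h^2$ times a maximal function of the data. For bounded data this gives order $h^2$ in the maximum norm, with no logarithm. No space of the same dimension has a better worst-case order.
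\end{abstract}

\section{Introduction}
This paper is concerned with the optimal control problem
\begin{equation}\label{obj}
\min\ J(y,u):=\frac12\int_\Omega (y-y_d)^2\,dx+\frac\alpha2\int_\Omega u^2\,dx
\end{equation}
over $(y,u)\in H_0^1(\Omega)\times L^2(\Omega)$, under the state equation
\begin{equation}\label{state}
-\Delta y=u+f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,
\end{equation}
and the constraint
\begin{equation}\label{box}
u_0\le u\le u_1\quad\text{a.e. in }\Omega .
\end{equation}
Here $\alpha>0$, $f,y_d,u_0,u_1\in L^2(\Omega)$ and $u_0\le u_1$. The domain $\Omega\subset\mathbb R^d$ is bounded, and its boundary is a finite union of segments ($d=2$) or triangles ($d=3$). Any number of re-entrant corners, edges and cracks is allowed.

Boundary singularities lower the accuracy of standard finite elements, and one remedy is mesh grading. In polygons, Apel, R\"osch and Winkler \cite{ARW} obtained order $h^2$ for the control in $L^2$. Apel, R\"osch and Sirch \cite{ARS} obtained this order in $L^\infty$, up to a logarithmic factor, for H\"older continuous data; see also \cite{APRW} for the Neumann problem. In polyhedra, Apel, Lombardi and Winkler \cite{ALW} proved optimal $H^1$ and $L^2$ estimates for $L^2$ data on anisotropic meshes and applied them to optimal control. All these meshes are fitted to the boundary.

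Another remedy is to add singular functions to the discrete space, as in the extended or generalized finite element method \cite{MB,BB}. Using the energy estimates of \cite{NRC}, Wang, Yang and Xie \cite[Theorem 4.2]{WYX} analyzed two XFEMs for \eqref{obj}--\eqref{box} in a polygon with one re-entrant corner. They showed that
\begin{equation}\label{old}
\|u-u_h\|_0+\|y-y_h\|_0+\|p-p_h\|_0+h|y-y_h|_1+h|p-p_h|_1\lesssim h^2\mathcal N,
\end{equation}
where $p$ is the co-state and $\mathcal N:=\|u\|_0+\|f\|_0+\|y_d\|_0$.

In this paper we turn \eqref{old} into a pointwise estimate, with the same assumptions on the data, in both two and three dimensions. We construct an extended finite element space of dimension $O(h^{-d})$ for which \eqref{old} holds and, at almost every $x\in\Omega$,
\begin{equation}\label{new}
\begin{aligned}
|u-u_h|(x)+|p-p_h|(x)&\lesssim h^2\big(\mathcal My_d(x)+\mathcal N\big),\\
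|y-y_h|(x)&\lesssim h^2\big(\mathcal M(u+f)(x)+\mathcal N\big).
\end{aligned}
\end{equation}
Here $\mathcal M$ is the Hardy--Littlewood maximal operator. Thus $L^q$ data give order $h^2$ in $L^q$ for all $2\le q\le\infty$. We also bound the gradients pointwise. The mesh is shape-regular and unfitted. For $d=2$ it is quasi-uniform. For $d=3$ it is graded towards the vertices of $\Omega$, according to the smallest vertex exponent, but not towards the edges. We are not aware of an earlier maximum norm estimate of order $N^{-2/3}$ with $N$ unknowns for bounded data in general polyhedra. In polygons, \eqref{new} needs neither the grading, nor the H\"older continuity, nor the logarithm of \cite{ARS}.

Our space differs from the two spaces in \cite{WYX}, and this is unavoidable. On quasi-uniform meshes of an L-shaped domain, their worst-case order in $L^\infty$ for bounded data is at most $4/3$ (Example \ref{ex2}).

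Several ingredients are known. Harmonic polynomials and singular functions as local spaces go back to Melenk and Babu\v ska \cite{MB}. Flat-top partitions of unity are used in \cite{GS}, and interior estimates for generalized finite elements are given in \cite{BN}. The dyadic analysis of a regularized Green's function follows Nitsche, Schatz and Wahlbin \cite{NS,SW}. The idea of a maximal function bound comes from Diening, Rolfes and Salgado \cite{DRS}, who proved one for the gradient of the standard Ritz projection in convex polytopes. Our main additional tool is an approximation lemma of Campanato type that holds uniformly near faces, edges and vertices (Lemma \ref{chain}). It replaces regularity theory in weighted Sobolev spaces.

Section 2 collects notation, local properties of harmonic functions and the optimality conditions. Section 3 constructs the XFEM and estimates its error for the Poisson equation. Section 4 treats the discrete control problem and proves the main result, Theorem \ref{main}. Section 5 gives examples on sharpness.

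\section{Preliminary}
We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_{0,A}$ for the norm of $L^2(A)$. Let $a(v,w):=(\nabla v,\nabla w)$ and $|v|_1:=\|\nabla v\|_0$. Functions on $\Omega$ are extended by zero. For an open ball $B=B(x,t)$, put $\lambda B:=B(x,\lambda t)$. After a dilation we may assume $\operatorname{diam}\Omega\le1$. The constants hidden in $\lesssim$ and $\sim$ may depend on $\Omega$, $\alpha$ and the fixed parameters of the method, but not on $h$, the data or the points considered.

Let $\mathcal Mg(x):=\sup_{t>0}|B(x,t)|^{-1}\int_{B(x,t)}|g|$. This operator is bounded on $L^q$, uniformly for $2\le q\le\infty$. Moreover (see \cite{Stein}),
\begin{equation}\label{radial}
\Phi*|g|\le\|\Phi\|_{L^1}\,\mathcal Mg\qquad\text{if $\Phi\ge0$ is radial and nonincreasing.}
\end{equation}
Let $\Phi_R$ be the Green's function of $B(0,R)$ with pole $0$, extended by zero. Suppose $B$ has radius $R$ and $w\in H_0^1(\Omega\cap B)$ solves $-\Delta w=g$. The comparison principle in $B(x,2R)\supset B$, for $x\in B$, gives
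\begin{equation}\label{comp}
|w|\le\Phi_{2R}*|g1_B|,\qquad\text{where}\quad\|\Phi_R\|_{L^1}\sim R^2,\quad\|\Phi_R\|_{L^2}\sim R^{2-d/2}.
\end{equation}

Subdivide $\partial\Omega$ into a fixed simplicial complex. For $0\le l<d$, let $\Sigma_l$ be the union of its closed $l$-simplices. Put $\Sigma_d:=\overline\Omega$, $\Sigma_{-1}:=\emptyset$, $\dist(x,\emptyset):=1$, and
\[
r(x):=\dist(x,\Sigma_{d-2}),\qquad \rho(x):=\dist(x,\Sigma_{d-3}).
\]
The points of $\Sigma_{d-1}\setminus\Sigma_{d-2}$, of $\Sigma_{d-2}\setminus\Sigma_{d-3}$ and of $\Sigma_{d-3}$ are called \emph{face points}, \emph{edge points} and \emph{vertices}, respectively. For $d=2$ the corners are thus edge points, there are no vertices, and $\rho\equiv1$.

A ball with center $b\in\overline\Omega$ is \emph{conical} if every simplex of the complex that meets it contains $b$. In such a ball, $\Omega$ coincides with an open cone $C_b$ with apex $b$. Up to translation there are finitely many such cones. There is $c_0\in(0,1)$ such that
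\begin{equation}\label{geo}
B\big(b,c_0\dist(b,\Sigma_{l-1})\big)\ \text{ is conical for all } b\in\Sigma_l\setminus\Sigma_{l-1},\ 0\le l\le d .
\end{equation}
Indeed, disjoint simplices have positive distance, and intersecting simplices $F,F'$ satisfy $\dist(b,F\cap F')\lesssim\dist(b,F')$ for $b\in F$.

Let $Y_n$ be an orthonormal basis of Dirichlet eigenfunctions of the Laplace--Beltrami operator on the spherical cross-section of $C_b$. Write the eigenvalues as $\lambda_n(\lambda_n+d-2)$, and call the numbers $\lambda_n\ge0$ the \emph{exponents} at $b$. If $b$ is not a vertex, let $\mathcal H(b)$ be the span of the functions $|x-b|^{\lambda_n}Y_n$ with $\lambda_n\le2$. At a vertex put $\mathcal H(b):=\{0\}$. These spaces are explicit.
\begin{itemize}
\item For $b\in\Omega$, $\mathcal H(b)$ consists of the harmonic polynomials of degree at most two.
\item At a face point, $C_b$ consists of one or two half-spaces. Each contributes the harmonic polynomials of degree at most two that vanish on its boundary.
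\item At an edge point, $C_b$ is a finite union of disjoint wedges. A wedge of opening $\pi/\beta$, $\beta\ge\frac12$, with cylindrical coordinates $(r,\theta,z)$ centered at $b$, contributes
\begin{equation}\label{sing}
S_{j\beta}:=r^{j\beta}\sin(j\beta\theta)\quad(j\beta\le2)\qquad\text{and, if $d=3$,}\qquad zS_{j\beta}\quad(j\beta\le1),
\end{equation}
where $j=1,2,\dots$.
\end{itemize}
For $d=3$ the last item follows by separation of variables. The functions $S_{j\beta}|x|^mC_m^{(j\beta+1/2)}(z/|x|)$, $m\ge0$, with Gegenbauer polynomials $C_m^{(\cdot)}$, give a complete system with exponents $j\beta+m$.

For $d=3$, let $\gamma$ be the smallest exponent at any vertex. It is positive, because the complement of each cross-section contains an arc. We fix a grading parameter $\mu$ with
\begin{equation}\label{mu}
\mu=1\ \text{ if }d=2,\qquad\qquad 0<\mu\le1\ \text{ and }\ 2\mu<\gamma\ \text{ if }d=3 .
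\end{equation}
For the analysis we also fix $s\in(2,3]$ so close to $2$ that no point other than a vertex has an exponent in $(2,s)$, and that $s\mu\le\gamma$ if $d=3$.

We call $w\in H^1_{loc}(B)$ \emph{$\Omega$-harmonic in $B$} if $\Delta w=0$ in $\Omega\cap B$ and $\zeta w\in H_0^1(\Omega)$ for all Lipschitz $\zeta$ with compact support in $B$. Then $|w|$ is subharmonic in $B$, so that
\begin{equation}\label{mean}
\sup_{B(x,t)}|w|\lesssim t^{-d}\|w\|_{L^1(B(x,2t))}\qquad\text{if }B(x,2t)\subset B .
\end{equation}

\begin{lem}\label{decay}
Let $w$ be bounded and $\Omega$-harmonic in a conical ball $B(b,T)$. There is $\sigma\in\mathcal H(b)$ such that
\[
\sup_{B(b,t)}|w-\sigma|\lesssim (t/T)^{\nu}\sup_{B(b,T)}|w|\qquad\text{for }0<t\le T/2,
\]
where $\nu=s\mu$ if $b$ is a vertex and $\nu=s$ otherwise.
\end{lem}
\begin{proof}
Expand $w$ in the $Y_n$ on each sphere about $b$. Each coefficient solves an Euler equation in the radius, whose singular solution has infinite energy. Hence $w=\sum_nc_n|x-b|^{\lambda_n}Y_n$. Let $\sigma=0$ at a vertex, and otherwise let $\sigma$ be the sum of the terms with $\lambda_n\le2$. All remaining exponents are at least $\nu$. By orthogonality,
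\[
\|w-\sigma\|_{0,B(b,2t)}^2\le(2t/T)^{2\nu+d}\|w\|_{0,B(b,T)}^2 .
\]
Now apply \eqref{mean} to $w-\sigma$.
\end{proof}

Define $G:L^2(\Omega)\to H_0^1(\Omega)$ by $a(Gg,v)=(g,v)$ for all $v\in H^1_0(\Omega)$. By \eqref{comp}, $\|Gg\|_{L^\infty}\lesssim\|g\|_0$. Let $U_{ad}$ be the set of $u\in L^2(\Omega)$ satisfying \eqref{box}. The following conditions are standard \cite{Tr}.

\begin{lem}
Problem \eqref{obj}--\eqref{box} has exactly one solution. It is characterized by
\begin{equation}\label{opt}
y=G(u+f),\qquad p=G(y-y_d),\qquad (p+\alpha u,v-u)\ge0\quad\forall v\in U_{ad}.
\end{equation}
The inequality is equivalent to $u=\min\{u_1,\max\{u_0,-p/\alpha\}\}$ a.e.
\end{lem}

\section{XFEM for state and co-state equations}
\subsection{Formulation of XFEM}
For $x\in\mathbb R^d$ and $D>0$, set
\[
H(x,D):=h\big(\rho(x)+h^{1/\mu}+D\big)^{1-\mu},\qquad h_x:=H(x,0),\qquad\vartheta(x,D):=H(x,D)/D .
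\]
The local mesh size will be comparable to $h_x$. For $d=2$ we simply have $H=h_x=h$. In general,
\begin{gather}
|h_x-h_{x'}|\le|x-x'|,\qquad h_{x'}\le H(x,D)\ \text{ for }x'\in B(x,D),\label{H0}\\
H(x,D)\sim H(x',D')\quad\text{if }|x-x'|\lesssim D\sim D',\label{H1}\\
\vartheta(x,h_x)\le2,\qquad\vartheta(x,\lambda D)\le\lambda^{-\mu}\vartheta(x,D)\quad\text{for }\lambda\ge1,\label{H2}\\
\int_{B(x,D)}h_{x'}^{-2}\,dx'\lesssim D^dH(x,D)^{-2}.\label{H3}
\end{gather}
The first three lines follow from the definition and from the fact that $t\mapsto ht^{1-\mu}$ has slope at most one for $t\ge h^{1/\mu}$. For \eqref{H3} with $d=3$, there are two cases. If $2D\le\rho(x)+h^{1/\mu}$, then $h_{x'}\sim H(x,D)$ on the ball. Otherwise $H(x,D)\sim hD^{1-\mu}$, and we use $\int_{B(x,D)}\rho^{2\mu-2}\lesssim D^{1+2\mu}$.

From now on $h$ is smaller than a constant depending only on $\Omega$ and $\mu$.

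\begin{lem}\label{cover}
There are finitely many conical balls $B_i=B(a_i,t_i)$ with $h_{a_i}\lesssim t_i\le h_{a_i}/10$, such that the balls $\frac1{10}B_i$ are disjoint and the balls $\frac3{10}B_i$ cover $\overline\Omega$. The $B_i$ have bounded overlap, and their number is $O(h^{-d})$.
\end{lem}
\begin{proof}
Given $x\in\overline\Omega$, put $b_0=x$ and $R_n=(1+10/c_0)^{n-d}h_x/20$ for $0\le n\le d$. Note that $R_n\le c_0$ for small $h$. Suppose that $b_n\in\Sigma_l\setminus\Sigma_{l-1}$, $|b_n-x|<R_n/10$, and $B(b_n,R_n)$ is not conical. By \eqref{geo}, $l\ge1$ and there is $b_{n+1}\in\Sigma_{l-1}$ with $|b_{n+1}-b_n|<R_n/c_0$. Hence $|b_{n+1}-x|<R_{n+1}/10$.

After at most $d$ steps we reach a conical ball $B$ with $x\in\frac1{10}B$. By \eqref{H0} it has the required size. Choose a finite cover of $\overline\Omega$ by such balls $\frac1{10}B$ and apply Vitali's covering lemma. By \eqref{H0},
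\begin{equation}\label{size}
9t_i\le h_x\lesssim t_i\qquad\text{for }x\in B_i .
\end{equation}
Disjointness of the $\frac1{10}B_i$ now gives bounded overlap. It also bounds the number of balls by $C\int_{\bigcup B_i}h_x^{-d}dx\lesssim h^{-d}$.
\end{proof}

Let $\mathscr T_h$ be a conforming shape-regular simplicial mesh of a box containing all $B_i$. We require that the elements meeting $B_i$ have diameter between $ct_i$ and $t_i/20$, for a fixed $c>0$. This holds if the local element size is comparable to a sufficiently small fixed multiple of $h_x$. No alignment with $\partial\Omega$ is required.

Let $\Theta$ be the set of mesh nodes, with continuous piecewise linear basis functions $\varphi_b$, $b\in\Theta$. Partition the nodes lying in $\bigcup_i\frac12B_i$ into sets $\Theta_i$ with $\Theta\cap\frac1{10}B_i\subset\Theta_i\subset\frac12B_i$. The functions $\psi_i:=\sum_{b\in\Theta_i}\varphi_b$ satisfy $0\le\psi_i\le1$ and
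\begin{equation}\label{pu}
\sum_i\psi_i=1\ \text{ on }\Omega,\qquad\supp\psi_i\subset\tfrac35B_i,\qquad\psi_i=1\ \text{ on }\tfrac1{20}B_i,\qquad|\nabla\psi_i|\lesssim t_i^{-1}.
\end{equation}

Fix an enrichment radius $r_s\in(0,c_0/8]$, and let $a_i'$ be a point of $\Sigma_{d-2}$ nearest to $a_i$. On $B_i$ define
\[
X_i:=\begin{cases}\mathcal H(a_i)+\mathcal H(a_i')&\text{if }r(a_i)<r_s\,\rho(a_i)\quad\text{($B_i$ is \emph{enriched})},\\
\mathcal H(a_i)&\text{otherwise.}\end{cases}
\]
If $B_i$ is enriched, then $\rho(a_i')\ge\rho(a_i)/2$, so $a_i'$ is an edge point. If in addition $a_i\ne a_i'$, then $t_i\le r(a_i)$, and $B_i$ lies in the conical ball $B(a_i',c_0\rho(a_i'))$. Hence all functions in $X_i$ are $\Omega$-harmonic in $B_i$. The extended finite element space is
\begin{equation}\label{Vh}
V_h:=\Big\{\sum_i\psi_i\xi_i:\ \xi_i\in X_i\Big\}\subset H_0^1(\Omega),\qquad\dim V_h\lesssim h^{-d}.
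\end{equation}
For $g\in L^2(\Omega)$ the XFEM reads: find $G_hg\in V_h$ such that
\[
a(G_hg,v_h)=(g,v_h)\qquad\forall v_h\in V_h .
\]

\begin{rem}
The stiffness matrix has a bounded number of nonzero entries per row. The only non-polynomial local functions are those in \eqref{sing}. No vertex singular function is needed, and a positive lower bound for $\gamma$ suffices to choose $\mu$. We assume throughout that integrals are evaluated exactly.
\end{rem}

\subsection{Stability and approximation properties}
For a set $A$, let $A^+$ be the union of the balls $B_i$ that meet $A$.

\begin{lem}\label{stab}
Every $\xi\in X_i$ satisfies $\sup_{B_i}|\xi|\lesssim t_i^{-d}\|\xi\|_{L^1(\frac1{20}B_i)}$.
\end{lem}
\begin{proof}
Let $U$ be a component of $\Omega\cap B_i$. Since $B_i$ is conical, $U\cap\frac1{20}B_i$ contains a ball $B'$ of radius $\sim t_i$. It suffices to show
\begin{equation}\label{remez}
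\sup_U|\xi|\lesssim t_i^{-d}\|\xi\|_{L^1(B')} .
\end{equation}
For polynomials of bounded degree this holds by scaling, even with $B_i$ in place of $U$. This settles the case where $B_i$ is not enriched.

If $B_i$ is enriched, $U$ lies in one wedge $W$ of $C_{a_i'}$. Then $\xi|_U$ is the restriction of an element, again called $\xi$, of the space $Z$ spanned on $W$ by \eqref{sing} and the polynomials of degree at most two. Only finitely many such spaces occur, up to rigid motions. They are invariant under dilations about $a_i'$, so we may assume $|a_i-a_i'|+t_i=1$. Fix a norm on $Z$.

The elements of $Z$ extend analytically to the covering space $\{r>0,\ \theta\in\mathbb R\}$. Hence no nonzero element vanishes to infinite order at a point of the compact set $\{\frac12\le r\le1,\ 0\le\theta\le\pi/\beta,\ z=0\}$. By compactness of this set and of the unit sphere of $Z$, there is $n_0$ such that $\sum_{|\kappa|\le n_0}|\partial^\kappa\xi|\gtrsim\|\xi\|_Z$ on this set, for all $\xi\in Z$. If $t_i\le\frac14$, the Taylor polynomial $P$ of $\xi$ of degree $n_0$ at $a_i$ therefore satisfies
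\[
\sup_U|\xi-P|\lesssim t_i^{n_0+1}\|\xi\|_Z\lesssim t_i\sup_{B_i}|P| .
\]
So \eqref{remez} follows from the polynomial case when $t_i\le t_*$, for a small constant $t_*>0$.

For $t_i>t_*$, the ball $B'\subset W\cap B(a_i',1)$ has radius bounded below. Analyticity and compactness then give $\|\xi\|_{L^1(B')}\gtrsim\|\xi\|_Z\gtrsim\sup_U|\xi|$.
\end{proof}

If $w=Gg-\xi$ with $\xi\in X_i$, testing $-\Delta w=g$ with $\psi_i^2w$ gives
\begin{equation}\label{cacc}
|\psi_iw|_1^2=\|w\nabla\psi_i\|_0^2+(g,\psi_i^2w).
\end{equation}
The next lemma plays the role of superapproximation.

\begin{lem}\label{comm}
Let $\varepsilon\in H_0^1(\Omega)$ satisfy $a(\varepsilon,v_h)=0$ for all $v_h\in V_h$. Let $\zeta$ be Lipschitz on $\mathbb R^d$, and put $A=(\supp\nabla\zeta)^+$. Then
\[
|(\zeta\nabla\chi,\nabla\varepsilon)|\lesssim\|\nabla\zeta\|_{L^\infty(\mathbb R^d)}\|\chi\|_{0,A}\|\nabla\varepsilon\|_{0,A}\qquad\forall\chi\in V_h .
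\]
\end{lem}
\begin{proof}
Write $\chi=\sum_i\psi_i\xi_i$. By \eqref{pu}, $\chi=\xi_i$ on $\frac1{20}B_i$. So \eqref{cacc} with $g=0$ and Lemma \ref{stab} give $|\psi_i\xi_i|_1\lesssim t_i^{-1}\|\chi\|_{0,B_i}$. Since $\psi_i\xi_i\in V_h$,
\[
(\zeta\nabla\chi,\nabla\varepsilon)=\sum_i\big((\zeta-\zeta(a_i))\nabla(\psi_i\xi_i),\nabla\varepsilon\big).
\]
On $B_i$ the factor $\zeta-\zeta(a_i)$ is bounded by $t_i\|\nabla\zeta\|_{L^\infty(\mathbb R^d)}$. It vanishes there unless $B_i$ meets $\supp\nabla\zeta$. The Cauchy--Schwarz inequality and bounded overlap finish the proof.
\end{proof}

\begin{lem}\label{chain}
Let $t_i\le D\le1$, and let $w$ be $\Omega$-harmonic in $B(a_i,D)$ with $|w|\le1$. Then there is $\sigma\in X_i$ with $\sup_{B_i}|w-\sigma|\lesssim\vartheta(a_i,D)^s$.
\end{lem}
\begin{proof}
For $0\le l\le d$, let $b_l$ be a point of $\Sigma_l$ nearest to $a_i$, with $b_{d-2}=a_i'$ and $b_d=a_i$. Put
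\[
T_{-1}:=D,\qquad T_l:=\min\big\{D,\max\{t_i,|a_i-b_l|\}\big\}.
\]
These radii are nonincreasing, and $T_d=t_i$. Let $\nu_l=s\mu$ if $l=d-3$, and $\nu_l=s$ otherwise. Starting from $w_{-1}=w$, we construct functions $w_l$, $\Omega$-harmonic in $B(a_i,T_l)$, with
\begin{equation}\label{step}
(w_{l-1}-w_l)|_{B_i}\in X_i,\qquad\sup_{B(a_i,T_l)}|w_l|\lesssim(T_l/T_{l-1})^{\nu_l}\sup_{B(a_i,T_{l-1})}|w_{l-1}| .
\end{equation}

If $T_l\ge r_sT_{l-1}$, take $w_l=w_{l-1}$. Otherwise $T_l<D$ and $T_{l-1}>t_i$, so that
\[
|a_i-b_l|\le T_l<r_sT_{l-1},\qquad T_{l-1}\le\dist(a_i,\Sigma_{l-1}).
\]
(For $l=0$ the last inequality is $D\le1$.) Hence $\dist(b_l,\Sigma_{l-1})\ge T_{l-1}/2$. By \eqref{geo}, the ball $B(b_l,c_0T_{l-1}/2)$ is conical, and it lies in $B(a_i,T_{l-1})$. Also $B(a_i,T_l)\subset B(b_l,2T_l)$ and $2T_l\le c_0T_{l-1}/4$. Lemma \ref{decay} gives the inequality in \eqref{step} with $w_{l-1}-w_l\in\mathcal H(b_l)$.

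We check that this function belongs to $X_i$ on $B_i$. This is clear for $l=d$ and for $l=d-3$. For $l=d-2$ we have $r(a_i)<r_s\rho(a_i)$, so $B_i$ is enriched. For $l=d-1$, either $b_l=a_i$, or $B_i\subset\Omega$ and the function is a harmonic polynomial of degree at most two on $B_i$. Thus \eqref{step} holds.

Set $\sigma=w-w_d$ and $T=T_{d-3}$. Multiplying the bounds in \eqref{step} yields
\[
\sup_{B_i}|w-\sigma|\lesssim\big((T/D)^\mu\,t_i/T\big)^s .
\]
If $T=D$, the bracket is $t_i/D\le\vartheta(a_i,D)$. Otherwise $d=3$ and $T=\max\{t_i,\rho(a_i)\}$. Since $t_i\gtrsim h_{a_i}\ge h^{1/\mu}$, we have $T\gtrsim\rho(a_i)+h^{1/\mu}$. Hence $t_iT^{\mu-1}\lesssim h$, and the bracket is $\lesssim hD^{-\mu}\le\vartheta(a_i,D)$.
\end{proof}

We measure errors with the kernel
\[
k(x,x'):=\vartheta(x,D)^sD^{2-d},\qquad D=|x-x'|+h_x .
\]
For fixed $x$ it decreases with $|x-x'|$. By \eqref{H0}--\eqref{H2},
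\begin{equation}\label{kprop}
\begin{gathered}
k(x,x')\sim k(x',x),\qquad k(x,x')\sim h_x^{2-d}\ \text{ if }|x-x'|\lesssim h_x,\\
k(x,\cdot)\sim k(\tilde x,\cdot)\ \text{ if }|x-\tilde x|\le h_x/2 .
\end{gathered}
\end{equation}
For $g\in L^2(\Omega)$ and $x\in\mathbb R^d$, put
\[
Kg(x):=\int k(x,x')|g(x')|\,dx',\qquad Eg(x):=h_x^{2-d/2}\|g\|_{0,B(x,h_x/2)}+Kg(x).
\]

\begin{lem}\label{approx}
Let $g\in L^2(\Omega)$ and $v=Gg$. There are $\sigma_i\in X_i$ such that
\begin{equation}\label{loc}
|v-\sigma_i|\le\Phi_{4t_i}*|g1_{2B_i}|+C\,Kg(a_i)\qquad\text{on }B_i .
\end{equation}
Moreover, $\sup_{B_i}|v-\sigma_i|\lesssim\inf_{B_i}Eg$. The function $Iv:=\sum_i\psi_i\sigma_i\in V_h$ satisfies, for every measurable $A$,
\begin{equation}\label{int}
|v-Iv|\lesssim Eg,\qquad\|\nabla(v-Iv)\|_{0,A}\lesssim\|h_x^{-1}Eg\|_{0,A^+}.
\end{equation}
\end{lem}
\begin{proof}
Let $R_n=2^nt_i$. For $n\ge1$, let $w_n\in H_0^1(\Omega\cap B(a_i,R_n))$ solve $-\Delta w_n=g$. Since $w_n=v$ once $R_n>1$,
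\[
v=w_1+\sum_{n\ge1,\ R_n\le1}(w_{n+1}-w_n).
\]
By \eqref{comp}, $|w_1|$ is bounded by the first term in \eqref{loc}. The difference $w_{n+1}-w_n$ is $\Omega$-harmonic in $B(a_i,R_n)$. By \eqref{comp} and \eqref{mean}, it is bounded on $B(a_i,R_{n-1})$ by $CR_n^{2-d}\|g\|_{L^1(B(a_i,R_{n+1}))}$. Apply Lemma \ref{chain} to each difference, and let $\sigma_i$ be the sum of the approximants. Then
\[
\sup_{B_i}|v-w_1-\sigma_i|\lesssim\sum_{n\ge1}\vartheta(a_i,R_n)^sR_n^{2-d}\|g\|_{L^1(B(a_i,R_{n+1}))}\lesssim Kg(a_i).
\]
In the last step, a point $x'$ contributes only to terms with $R_n\gtrsim|a_i-x'|+h_{a_i}$, and the coefficients decay geometrically by \eqref{H2}. This proves \eqref{loc}.

For $x\in B_i$, \eqref{size} and \eqref{kprop} give $2B_i\subset B(x,h_x/2)$ and $Kg(a_i)\sim Kg(x)$. With the $L^2$ bound for $\Phi_{4t_i}$ we get $\sup_{B_i}|v-\sigma_i|\lesssim\inf_{B_i}Eg$. Then \eqref{cacc} yields
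\[
|\psi_i(v-\sigma_i)|_1\lesssim t_i^{d/2-1}\inf_{B_i}Eg\lesssim\|h_x^{-1}Eg\|_{0,B_i}.
\]
Since $v-Iv=\sum_i\psi_i(v-\sigma_i)$, bounded overlap gives \eqref{int}.
\end{proof}

\begin{lem}\label{kernel}
Let $g\in L^2(\Omega)$. Then
\begin{equation}\label{Kmax}
Kg\lesssim h^2\mathcal Mg\quad\text{and}\quad Kg\lesssim\|g\|_0\qquad\text{on }\overline\Omega .
\end{equation}
If $g$ vanishes outside $B(x_0,T)$ and $T\ge h_{x_0}$, then
\begin{equation}\label{EL2}
\|h_x^{-1}Eg\|_{0,B(x_0,T)}\lesssim H(x_0,T)\|g\|_0 .
\end{equation}
\end{lem}
\begin{proof}
Write $k=H^2\tilde k$ with $\tilde k=\vartheta^{s-2}D^{-d}$, where $D=|x-x'|+h_x$ and $H,\vartheta$ are evaluated at $(x,D)$. Since $s>2$, \eqref{H2} gives
\[
\int\tilde k(x,x')\,dx'\lesssim\sum_{n\ge0}\vartheta(x,2^nh_x)^{s-2}\lesssim1 .
\]
For $x,x'\in\overline\Omega$ we have $H\lesssim h$, so \eqref{radial} gives the first bound in \eqref{Kmax}. The second follows from $k(x,x')\lesssim|x-x'|^{2-d}$.

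We turn to \eqref{EL2}. If $|x-x'|<h_x/2$, then $h_x\sim h_{x'}$. By Fubini's theorem, the first term of $Eg$ therefore contributes at most $C\|h_xg\|_0\le CH(x_0,T)\|g\|_0$. For the second term, the Cauchy--Schwarz inequality gives $Kg(x)^2\lesssim\int H^4\tilde k\,g(x')^2\,dx'$. Fix $x'\in B(x_0,T)$, and split $B(x_0,T)$ into the sets where $R\le|x-x'|+h_{x'}<2R$, with $R=2^nh_{x'}\le4T$. By \eqref{H1}--\eqref{H3},
\[
\int_{B(x_0,T)}h_x^{-2}H^4\tilde k\,dx\lesssim\sum_RH(x',R)^2\vartheta(x',R)^{s-2}\lesssim H(x_0,T)^2 .
\]
Multiplying by $g(x')^2$ and integrating proves \eqref{EL2}.
\end{proof}

\subsection{Error estimates of XFEM}
We call $\delta\in L^2(\Omega)$ a \emph{test density at} $x_0\in\overline\Omega$ if it vanishes outside $B(x_0,h_{x_0}/2)$ and $\|\delta\|_0\le h_{x_0}^{-d/2}$. Then
\begin{equation}\label{Edelta}
E\delta(x)\lesssim k(x_0,x)\qquad\text{for all }x .
\end{equation}
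For $K\delta$ this follows from \eqref{kprop}. The other term of $E\delta$ vanishes unless $|x-x_0|<(h_x+h_{x_0})/2$. In that case $h_x\sim h_{x_0}$, and the term is $\lesssim h_{x_0}^{2-d}\sim k(x_0,x)$.

Given $M\ge1$, put
\begin{gather*}
D_j:=2^jMh_{x_0},\qquad H_j:=H(x_0,D_j),\qquad\vartheta_j:=H_j/D_j,\\
A_0:=B(x_0,D_0),\qquad A_j:=B(x_0,D_j)\setminus B(x_0,D_{j-1})\quad(j\ge1).
\end{gather*}

\begin{lem}\label{green1}
There is $M$, independent of $h$ and $x_0$, with the following property. For every test density $\delta$ at $x_0$, the error $\varepsilon=(G-G_h)\delta$ satisfies
\begin{equation}\label{ann}
\|\varepsilon\|_{0,A_j}+H_j\|\nabla\varepsilon\|_{0,A_j}\lesssim H_j^2D_j^{-d/2}\qquad(j\ge0).
\end{equation}
Moreover, for all $g\in L^2(\Omega)$ and all measurable $A$,
\begin{equation}\label{pair}
\int_A|\nabla(Gg-IGg)|\,|\nabla\varepsilon|\lesssim\sup_{A^+}Eg .
\end{equation}
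\end{lem}
\begin{proof}
All constants are independent of $M$ until $M$ is fixed. By \eqref{H2}, $\vartheta_j\le2(2^jM)^{-\mu}$, and we assume $2M^{-\mu}\le\frac18$. Put
\[
m_j:=D_j^{d/2}H_j^{-1}\|\nabla\varepsilon\|_{0,A_j},\qquad m:=\sum_{j\ge0}m_j .
\]
The sum has finitely many nonzero terms. We shall prove $m\lesssim1$.

Let $A_j':=A_{j-1}\cup A_j\cup A_{j+1}$, with $A_{-1}=\emptyset$. By \eqref{size}, a ball $B_i$ meeting $B(x_0,D_{j+1})$ has diameter at most $\frac29H_{j+1}\le D_j/18$. In particular $A_j^+\subset A_j'$.

We first estimate $\|\varepsilon\|_{0,A_j}$ by duality. Let $\phi$ vanish outside $A_j\cap\Omega$, with $\|\phi\|_0=1$. We claim that
\begin{equation}\label{dual}
\|\nabla(G\phi-IG\phi)\|_{0,A_l}\lesssim H_j^2D_j^{-d/2}\,D_l^{d/2}H_l^{-1}\qquad\text{for all }l\ge0 .
\end{equation}
For $|l-j|\le2$ the right-hand side is $\sim H_j$, and the claim follows from \eqref{int} and \eqref{EL2} with $T=D_{j+3}$. For $|l-j|\ge3$, let $x\in A_{l'}\subset A_l'$ and $n=\max\{l',j\}$. The distances from $x$ to points of $A_j$ lie between $D_n/4$ and $2D_n$, while $h_x\le D_n/8$. Hence
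\[
E\phi(x)=K\phi(x)\lesssim\vartheta_n^sD_n^{2-d}\|\phi\|_{L^1}\lesssim\vartheta_j^2D_j^{2-d/2}=H_j^2D_j^{-d/2}.
\]
Now \eqref{int} and \eqref{H3} give \eqref{dual}. Since $(\varepsilon,\phi)=a(\varepsilon,G\phi-IG\phi)$, summation over $l$ yields
\begin{equation}\label{L2m}
\|\varepsilon\|_{0,A_j}\lesssim H_j^2D_j^{-d/2}\,m .
\end{equation}

Secondly, we estimate $m_j$ for $j\ge4$. Write $\varepsilon=\eta+\chi$ with $\eta=G\delta-IG\delta$ and $\chi\in V_h$. By \eqref{int}, \eqref{Edelta} and \eqref{H3},
\begin{equation}\label{eta}
\|\nabla\eta\|_{0,A_j'}+D_j^{-1}\|\eta\|_{0,A_j'}\lesssim\vartheta_j^{s-1}D_j^{1-d/2}.
\end{equation}
Let $\zeta=\max\{0,1-8\dist(\cdot,A_j)/D_j\}$. Both $\supp\zeta$ and $(\supp\zeta)^+$ lie in $A_j'$. By Lemma \ref{comm},
\begin{align*}
\|\nabla\varepsilon\|_{0,A_j}^2&\le(\zeta\nabla\eta,\nabla\varepsilon)+(\zeta\nabla\chi,\nabla\varepsilon)\\
&\lesssim\big(\|\nabla\eta\|_{0,A_j'}+D_j^{-1}\|\eta\|_{0,A_j'}+D_j^{-1}\|\varepsilon\|_{0,A_j'}\big)\|\nabla\varepsilon\|_{0,A_j'} .
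\end{align*}
Multiply by $D_j^dH_j^{-2}$ and insert \eqref{L2m} and \eqref{eta}. This gives
\begin{equation}\label{mj}
m_j^2\lesssim(\vartheta_j^{s-2}+\vartheta_jm)\,m\qquad(j\ge4).
\end{equation}

Thirdly, let $j\le3$. We use \eqref{int} and \eqref{EL2} on $B(x_0,D_3)$, and \eqref{eta} outside this ball, to get
\[
|\varepsilon|_1\le|\eta|_1\lesssim H_4h_{x_0}^{-d/2}+\sum_{l\ge4}\vartheta_l^{s-1}D_l^{1-d/2}\lesssim Mh_{x_0}^{1-d/2}.
\]
Since $H_j\ge h_{x_0}$, it follows that $m_j\lesssim M^{1+d/2}$.

Finally, take square roots in \eqref{mj} and sum over $j$:
\[
m\le C\big(M^{1+d/2}+m^{1/2}+M^{-\mu/2}m\big).
\]
Fix $M$ with $CM^{-\mu/2}\le\frac12$. Then $m\lesssim1$, which with \eqref{L2m} gives \eqref{ann}. By \eqref{int} and \eqref{H3},
\[
\|\nabla(Gg-IGg)\|_{0,A\cap A_j}\lesssim D_j^{d/2}H_j^{-1}\sup_{A^+}Eg .
\]
Multiplying by $\|\nabla\varepsilon\|_{0,A_j}$ and summing gives \eqref{pair}.
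\end{proof}

\begin{lem}\label{green2}
If $\delta_1,\delta_2$ are test densities at $x_1,x_2\in\overline\Omega$, then $|((G-G_h)\delta_1,\delta_2)|\lesssim k(x_1,x_2)$.
\end{lem}
\begin{proof}
For $n=1,2$, write $\varepsilon_n=(G-G_h)\delta_n=\eta_n+\chi_n$, where $\eta_n=G\delta_n-IG\delta_n$ and $\chi_n\in V_h$. Galerkin orthogonality gives
\[
(\varepsilon_1,\delta_2)=a(\varepsilon_1,\varepsilon_2)=a(\eta_1,\varepsilon_2).
\]
Put $D=|x_1-x_2|$ and $L=(400M)^{1/\mu}$. If $D\le Lh_{x_1}$, then \eqref{pair} and \eqref{Edelta} bound the last expression by $Ch_{x_1}^{2-d}\lesssim k(x_1,x_2)$.

Now let $D>Lh_{x_1}$, and put $H=H(x_1,D)\sim H(x_2,D)$ and $\vartheta=H/D$. By \eqref{H0} and \eqref{H2}, $Mh_x\le D/100$ on $B(x_1,2D)$. By \eqref{Edelta},
\begin{equation}\label{far}
E\delta_n\lesssim\vartheta^sD^{2-d}\sim k(x_1,x_2)\qquad\text{outside }B(x_n,D/4).
\end{equation}
Choose $0\le\zeta\le1$ with $\zeta=1$ on $B(x_2,D/3)$, $\zeta=0$ outside $B(x_2,D/2)$, and $|\nabla\zeta|\le6/D$. Then
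\[
(\supp\nabla\zeta)^+\subset Q:=\{x:\ D/4<|x-x_2|<3D/4\}.
\]
Points of $Q$ have distance between $D/4$ and $2D$ from both $x_1$ and $x_2$. For either center, $Q$ thus meets a bounded number of the sets $A_j$, all with $D_j\sim D$. From \eqref{ann}, \eqref{int} and \eqref{far} we obtain
\[
\|\nabla\varepsilon_n\|_{0,Q}\lesssim HD^{-d/2},\qquad\|\chi_n\|_{0,Q}\le\|\varepsilon_n\|_{0,Q}+\|\eta_n\|_{0,Q}\lesssim H^2D^{-d/2}.
\]

We split
\[
a(\varepsilon_1,\varepsilon_2)=(\zeta\nabla\eta_1,\nabla\varepsilon_2)+((1-\zeta)\nabla\eta_2,\nabla\varepsilon_1)+(\zeta\nabla\chi_1,\nabla\varepsilon_2)+((1-\zeta)\nabla\chi_2,\nabla\varepsilon_1).
\]
The set $(\supp\zeta)^+$ avoids $B(x_1,D/4)$, and $(\supp(1-\zeta))^+$ avoids $B(x_2,D/4)$. So \eqref{pair} and \eqref{far} bound the first two terms by $Ck(x_1,x_2)$. Lemma \ref{comm} bounds the last two by $CD^{-1}H^3D^{-d}=C\vartheta^3D^{2-d}$. As $s\le3$, this is also $\lesssim k(x_1,x_2)$.
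\end{proof}

Gradients of solutions are in general unbounded at re-entrant edges, so we use the weight
\[
\tau(x):=\min\{h_x,r(x)\}.
\]
For $d=2$ it equals $h$ at all points whose distance to the corners is at least $h$.

\begin{thm}\label{poisson}
Let $\mu$ satisfy \eqref{mu}, let $h$ be sufficiently small, and let $V_h$ be the space \eqref{Vh}. For every $g\in L^2(\Omega)$, the error $e=(G-G_h)g$ satisfies
\begin{align}
\|e\|_0+h|e|_1&\lesssim h^2\|g\|_0,\label{P1}\\
|e|+\tau|\nabla e|&\lesssim h^2\mathcal Mg\qquad\text{a.e. in }\Omega .\label{P2}
\end{align}
In addition,
\begin{equation}\label{P3}
|G_hg|+\tau|\nabla G_hg|\lesssim\|g\|_0\qquad\text{a.e. in }\Omega .
\end{equation}
\end{thm}
\begin{proof}
Let $v=Gg$. By \eqref{int} and \eqref{EL2} with $x_0\in\Omega$ and $T=2$, we have $|e|_1\le|v-Iv|_1\lesssim h\|g\|_0$. The Aubin--Nitsche argument gives \eqref{P1}.

Next write $G_hg=\sum_i\psi_i\xi_i$, so that $e=\sum_i\psi_i(v-\xi_i)$. Let $\sigma_i$ be as in Lemma \ref{approx}. By \eqref{loc}, \eqref{comp} and \eqref{kprop},
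\[
t_i^{-d}\|v-\sigma_i\|_{L^1(B_i)}\lesssim t_i^{2-d}\|g\|_{L^1(2B_i)}+Kg(a_i)\lesssim Kg(a_i).
\]
On $\frac1{20}B_i$ we have $\xi_i-\sigma_i=(v-\sigma_i)-e$. Lemma \ref{stab} and the Cauchy--Schwarz inequality therefore yield
\begin{equation}\label{up}
\sup_{B_i}|\xi_i-\sigma_i|\lesssim Kg(a_i)+\sup\{|(e,\delta)|:\ \delta\text{ a test density at }a_i\}.
\end{equation}

We use \eqref{up} twice. First let $g=\delta_1$ be a test density at $x_1$. By \eqref{Edelta} and Lemmas \ref{approx} and \ref{green2}, both $|v-\sigma_i|$ and $|\xi_i-\sigma_i|$ are $\lesssim k(x_1,a_i)$ on $B_i$. In view of \eqref{kprop},
\[
|(G-G_h)\delta_1|\lesssim k(x_1,\cdot)\qquad\text{in }\Omega .
\]
Now let $g$ be arbitrary, and let $\delta$ be a test density at $a_i$. Since $G-G_h$ is self-adjoint, $|(e,\delta)|=|(g,(G-G_h)\delta)|\lesssim Kg(a_i)$. So \eqref{up} and \eqref{loc} give
\begin{equation}\label{key}
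|v-\xi_i|\le\Phi_{4t_i}*|g|+C\,Kg(a_i)\qquad\text{on }B_i .
\end{equation}
For $x\in B_i\cap\Omega$ we have $Kg(a_i)\sim Kg(x)$ and $t_i\lesssim h$. By \eqref{radial}, \eqref{comp}, \eqref{Kmax} and $\|v\|_{L^\infty}\lesssim\|g\|_0$, we conclude that
\begin{equation}\label{val}
|v-\xi_i|(x)\lesssim h^2\mathcal Mg(x),\qquad\sup_{B_i}|\xi_i|\lesssim\|g\|_0 .
\end{equation}
This proves the bounds for $|e|$ and $|G_hg|$.

It remains to treat the gradients. Let $x\in\Omega\cap\supp\psi_i$ and $R=\frac14\min\{t_i,c_0r(x)\}\sim\tau(x)$. Then $B(x,R)\subset B_i$. If $b\in\partial\Omega\cap B(x,R)$, then $r(b)\ge r(x)/2$, so $b$ is a face point and $B(b,2R)$ is conical. Hence $\partial\Omega\cap B(x,R)$ is empty or a hyperplane section. In the second case we extend $w=v-\xi_i$ and $g$ by odd reflection from the side containing $x$. The interior gradient estimate for the Poisson equation and \eqref{radial} give, for almost every such $x$,
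\begin{equation}\label{grad}
\begin{aligned}
R|\nabla w(x)|&\lesssim R^{-d}\|w\|_{L^1(B(x,R))}+R\int_{B(x,R)}\frac{|g(x')|}{|x-x'|^{d-1}}\,dx'\\
&\lesssim R^{-d}\|w\|_{L^1(B(x,R))}+R^2\mathcal Mg(x).
\end{aligned}
\end{equation}
The function $R^{-d}1_{B(0,R)}*\Phi_{4t_i}$ is radial and nonincreasing, with integral $\sim t_i^2$. By \eqref{key} and \eqref{radial}, the right-hand side of \eqref{grad} is therefore $\lesssim h^2\mathcal Mg(x)$. Estimate \eqref{grad} with $(\xi_i,0)$ in place of $(w,g)$, together with \eqref{val}, gives $R|\nabla\xi_i(x)|\lesssim\|g\|_0$. Since $\tau|\nabla\psi_i|\lesssim1$, the product rule and \eqref{val} complete the proof of \eqref{P2} and \eqref{P3}.
\end{proof}

\section{Discrete optimal control problem}
\subsection{Discrete optimality conditions}
We use Hinze's variational discretization \cite{Hinze}, in which the admissible set is left unchanged:
\begin{equation}\label{dobj}
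\min_{u\in U_{ad}}\ \frac12\|G_h(u+f)-y_d\|_0^2+\frac\alpha2\|u\|_0^2 .
\end{equation}
The functional is continuous and strongly convex, and $G_h$ is self-adjoint on $L^2(\Omega)$. This gives the following lemma.

\begin{lem}
Problem \eqref{dobj} has exactly one solution $u_h$. It is characterized by
\begin{equation}\label{dopt}
y_h=G_h(u_h+f),\qquad p_h=G_h(y_h-y_d),\qquad(p_h+\alpha u_h,v-u_h)\ge0\quad\forall v\in U_{ad}.
\end{equation}
The inequality is equivalent to $u_h=\min\{u_1,\max\{u_0,-p_h/\alpha\}\}$ a.e.
\end{lem}

\subsection{Error estimates}
Put $y^h:=G_h(u+f)$ and $p^h:=G_h(y-y_d)$. The next lemma is known \cite{Hinze}, \cite[Theorem 4.1]{WYX}. We recall its short proof.

\begin{lem}\label{red}
The solutions of \eqref{opt} and \eqref{dopt} satisfy
\[
\alpha\|u-u_h\|_0^2+\|y-y_h\|_0^2\le\alpha^{-1}\|p-p^h\|_0^2+\|y-y^h\|_0^2 .
\]
\end{lem}
\begin{proof}
Add the two variational inequalities, and use $p^h-p_h=G_h(y-y_h)$ and $G_h(u_h-u)=y_h-y^h$. This gives
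\[
\alpha\|u-u_h\|_0^2\le(p-p_h,u_h-u)=(p-p^h,u_h-u)+(y-y_h,y-y^h)-\|y-y_h\|_0^2 .
\]
Young's inequality finishes the proof.
\end{proof}

We can now state the main result. Recall that $\mathcal N=\|u\|_0+\|f\|_0+\|y_d\|_0$.

\begin{thm}\label{main}
Let $\Omega\subset\mathbb R^d$ be a bounded domain whose boundary is a finite union of segments ($d=2$) or triangles ($d=3$). Let $\alpha>0$ and $f,y_d,u_0,u_1\in L^2(\Omega)$ with $u_0\le u_1$. Let $\mu$ satisfy \eqref{mu}, let $h$ be sufficiently small depending on $\Omega$ and $\mu$, and let $V_h$ be the space \eqref{Vh}, of dimension $O(h^{-d})$. Then the solutions of \eqref{opt} and \eqref{dopt} satisfy \eqref{old} and, a.e. in $\Omega$,
\begin{align}
|y-y_h|+\tau|\nabla(y-y_h)|&\lesssim h^2\big(\mathcal M(u+f)+\mathcal N\big),\label{M1}\\
|u-u_h|+|p-p_h|+\tau|\nabla(p-p_h)|&\lesssim h^2\big(\mathcal My_d+\mathcal N\big).\label{M2}
\end{align}
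If $f,y_d,u_0,u_1\in L^q(\Omega)$ for some $2\le q\le\infty$, then
\begin{equation}\label{M3}
\|u-u_h\|_{L^q}+\|y-y_h\|_{L^q}+\|p-p_h\|_{L^q}\lesssim h^2\big(\|u\|_{L^q}+\|f\|_{L^q}+\|y_d\|_{L^q}\big).
\end{equation}
The constants may depend on $\alpha$, but not on $h$, $q$, $f$, $y_d$, $u_0$ or $u_1$.
\end{thm}
\begin{proof}
We have $\|y\|_{L^\infty}\lesssim\mathcal N$. Lemma \ref{red} and \eqref{P1} give $\|u-u_h\|_0+\|y-y_h\|_0\lesssim h^2\mathcal N$. Moreover,
\begin{align*}
y-y_h&=(G-G_h)(u+f)+G_h(u-u_h),\\
p-p_h&=(G-G_h)(y-y_d)+G_h(y-y_h).
\end{align*}
These identities, \eqref{P1} and the stability bound $\|G_hg\|_0+|G_hg|_1\lesssim\|g\|_0$ yield the rest of \eqref{old}.

Next apply \eqref{P2} to the first term on each right-hand side, and \eqref{P3} to the second. Since $\mathcal M(y-y_d)\le\mathcal My_d+\|y\|_{L^\infty}$, we obtain \eqref{M1} and the bound for $p-p_h$ in \eqref{M2}. The projection formulas give $|u-u_h|\le\alpha^{-1}|p-p_h|$ a.e., which completes \eqref{M2}. Finally, \eqref{M3} follows from the boundedness of $\mathcal M$ on $L^q$.
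\end{proof}

\begin{rem}
By \eqref{M2}, the bound $\|u-u_h\|_{L^\infty}=O(h^2)$ requires only $y_d\in L^\infty(\Omega)$, while $f,u_0,u_1$ may remain in $L^2(\Omega)$. If $y_d$ is bounded only on a ball $B$, the same order holds on $\Omega\cap\frac12B$. Nothing is assumed about the active set.
\end{rem}

\section{Sharpness results}
The examples in this section are analytical and share one construction. Let $w\in H_0^1(\Omega)$ satisfy $|w|\le\frac12$ and $|\Delta w|\le1$, and take
\[
u_0=-1,\qquad u_1=1,\qquad f=-\Delta w-w,\qquad y_d=w-\alpha\Delta w .
\]
These data are uniformly bounded, and \eqref{opt} is solved by $y=u=w$, $p=-\alpha w$. Consider \eqref{dopt} with any finite dimensional space $V\subset H_0^1(\Omega)$ in place of $V_h$. If $\|u-u_h\|_{L^\infty}<\frac12$, the discrete constraints are inactive and $u_h=-p_h/\alpha\in V$. Therefore
\begin{equation}\label{low}
\begin{gathered}
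\|u-u_h\|_{L^\infty}\ge\min\{\tfrac12,\dist_{L^\infty}(w,V)\},\\
\|y-y_h\|_{L^q}\ge\dist_{L^q}(w,V),\qquad\|p-p_h\|_{L^q}\ge\alpha\dist_{L^q}(w,V).
\end{gathered}
\end{equation}

\begin{example}
No space of dimension $N$ has a worst-case order better than $N^{-2/d}$.
\end{example}
We use the classical argument for Kolmogorov widths. Let $\dim V=N$. Place $2N$ disjoint cubes of side $\ell\sim N^{-1/d}$ in $\Omega$. On each take a copy $\phi_n=\ell^2\phi((\cdot-x_n)/\ell)$ of a fixed, sufficiently small smooth bump $\phi$. The $\phi_n$ are orthogonal and have equal norms. Averaging over all choices of signs and using Bessel's inequality, we find
\[
\operatorname*{mean}_{\pm}\ \dist_{L^2}\Big(\sum_n\pm\phi_n,V\Big)^2=\sum_n\dist_{L^2}(\phi_n,V)^2\ge N\|\phi_1\|_0^2\sim N^{-4/d}.
\]
For some $w=\sum_n\pm\phi_n$, all three errors in \eqref{low} are thus $\gtrsim N^{-2/d}$, for every $q\ge2$. Since $h^2\lesssim(\dim V_h)^{-2/d}$, the order in \eqref{M3} is the best possible for spaces chosen independently of the data.

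\begin{example}\label{ex2}
The two spaces of \cite{WYX} do not satisfy \eqref{M3} for $q=\infty$.
\end{example}
Let $\Omega$ be a polygon with a re-entrant corner of angle $\pi/\beta$, $\frac12<\beta<1$, and take a quasi-uniform triangulation of $\Omega$. In \cite{WYX}, linear elements are enriched either with $S_\beta$ times a cut-off function, or with $S_\beta$ times the nodal basis functions in a fixed disk. For small $h$, on an element at the corner both spaces are contained in $Z=\mathcal P_1+S_\beta\mathcal P_1$, where $\mathcal P_1$ denotes the affine functions.

Take $w=c\,\zeta(r)S_{2\beta}$, where $c>0$ is small and $\zeta$ is a smooth cut-off of small support, equal to one near $r=0$. The space $Z$ is spanned by homogeneous functions of degrees $0,1,\beta,1+\beta$, none of which equals $2\beta$. Hence $S_{2\beta}\notin Z$ on every sector at the corner. A corner element contains such a sector, of fixed opening and radius $\sim h$. Scaling and compactness give $\dist_{L^\infty}(w,V)\gtrsim h^{2\beta}$. By \eqref{low}, both methods satisfy
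\[
\|u-u_h\|_{L^\infty}\gtrsim h^{2\beta}.
\]
For an L-shaped domain this is $h^{4/3}$, whereas Theorem \ref{main} gives $h^2$ for the same data with $O(h^{-2})$ unknowns.

\end{document}
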